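\documentclass[11pt]{amsart}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title[The number of controls for hyperbolic Neural PDEs]{On the number of bilinear controls for hyperbolic Neural Partial Differential Equations}
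\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bensoussan, Tran and Wang model a reversible network by a wave equation on $\R^d$ with Gaussian weight, whose trainable coefficient is a potential. Their controllability proof, like those known on the torus, uses $2d+1$ fixed potentials with time-dependent amplitudes. We study how far this number can be lowered. A family of potentials is called \emph{universal} if, for every finite training set and every time horizon, it gives the same infimal loss in the energy norm as arbitrary bounded space-time potentials.

For any Lipschitz activation vanishing at zero, we construct an explicit universal family of three analytic potentials in every dimension. It gives approximate controllability in any time from every state whose displacement is nonzero almost everywhere. Among smooth families that contain the constant potential, three is the minimum for $d\ge2$. The minimum becomes exactly $d+1$ if universality must survive local $C^1$-small perturbations of the nonconstant potentials.

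We also show that a single potential is never universal if it is $C^1$ on some open set, whereas a Baire generic bounded uniformly continuous potential is universal on its own. The lower bounds come from a momentum functional that, for localized solutions and short times, is nondecreasing under every control.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A residual neural network changes its state slightly at each layer, so it can be read as a time discretization of an evolution equation. When the layers are convolutions, this is a partial differential equation (PDE). Ruthotto and Haber \cite{RH} used this observation to design parabolic and hyperbolic architectures. Bensoussan, Tran and Wang \cite{BTW} let the coefficients depend on space and time, and treated supervised learning as a control problem for these coefficients.

The hyperbolic model of \cite{BTW} is
\begin{equation}\label{eq:intro}
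\partial_t^2m-\Delta m+2x\cdot\nabla m+\Theta(x,t)\,m=\sigma(m),\qquad x\in\R^d .
\end{equation}
For $\sigma=0$, it is shown there that \eqref{eq:intro} is approximately controllable in any time from states with a nonzero polynomial displacement, using
\[
\Theta(x,t)=\sum_{j=0}^{2d}\fp_j(t)\theta_j(x)
\]
with fixed smooth potentials $\theta_0=1,\theta_1,\dots,\theta_{2d}$. The case $\sigma\ne0$ is treated with a general bounded $\Theta$. The number of potentials is the number of trainable parameters in one layer, and it is natural to ask how small it can be.

The number $2d+1$ comes from the saturation method of Agrachev and Sarychev \cite{AS}, which Duca and Nersesyan \cite{DN} adapted to bilinear systems. Pozzoli \cite{P} applied it to the wave equation on the torus, with the potentials $1,\cos x_j,\sin x_j$. With the same potentials, Beauchard, Perrin and Pozzoli \cite{BPP} obtained small-time control of the velocity wherever the displacement is nonzero. They deduced small-time approximate controllability when the displacement is nonzero almost everywhere. In these arguments a quadratic Lie bracket produces the square of an available potential with one sign only, and the identity $\cos^2+\sin^2=1$ supplies the other sign; see \cite{BP} for the general role of such brackets. Results with one control go back to Ball, Marsden and Slemrod \cite{BMS} and Beauchard \cite{B}. They concern $d=1$ and times above a positive threshold. We know of no earlier small-time result for the wave equation in which the number of potentials is independent of $d$.

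We call a family of potentials \emph{universal} if one control can imitate any bounded $\Theta$, in any given time, on any finite set of initial states (Definition \ref{def:universal}). The activation $\sigma$ is Lipschitz with $\sigma(0)=0$, and no bound is imposed on the controls. We prove the following.

\begin{itemize}
\item In every dimension there are explicit vectors $\xi_0,\dots,\xi_d$ for which
\[
1,\qquad \sum_{j=0}^d\cos(\xi_j\cdot x),\qquad \sum_{j=0}^d\sin(\xi_j\cdot x)
\]
is a universal family (Theorem \ref{thm:three}). Both the linear and the semilinear controllability results of \cite{BTW} therefore hold with three scalar controls (Theorem \ref{thm:control}). Three potentials also replace the $2d+1$ of \cite{P} on the torus (Remark \ref{rmk:torus}).
\item If $d\ge2$, no smooth family $(1,\theta_1)$ is universal (Theorem \ref{thm:lower}).
\item A smooth family $(1,\theta_1,\dots,\theta_s)$ that stays universal under local $C^1$-small perturbations of $\theta_1,\dots,\theta_s$ exists if and only if $s\ge d$. If $s(s+3)\le2d$, universality fails on a set that is open and dense in the $C^\infty$ topology (Theorems \ref{thm:inj} and \ref{thm:generic}).
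\item A single potential that is $C^1$ on some open set is never universal, but a generic bounded uniformly continuous one is (Theorems \ref{thm:lower} and \ref{thm:one}).
\end{itemize}

Each lower bound is witnessed by a simple task: a certain compactly supported wave cannot be brought to rest, with its shape kept, in a short time. The $2d+1$ potentials of \cite{BTW} accomplish this task to any accuracy.

\textit{Thus $2d+1$ can be lowered to three, and for smooth families containing the constant it cannot be lowered further when $d\ge2$ without losing universality.}

The construction adds two steps to the saturation method. First, we let the constant potential rotate the state through a full turn. A perturbation applied during that turn produces a square of either sign, as one reads from the classical expansion for the Mathieu equation \cite{MW}. Second, a fast travelling wave with spatial phase $\psi$ produces the potential $|\nabla\psi|^2$, with one sign. This is a version of Kapitza's effective potential \cite[\S30]{LL}, which we justify with two-scale correctors as in \cite{BLP}. The vectors $\xi_j$ are chosen to supply the opposite sign. The lower bounds use a multiplier of Morawetz type \cite{M}, chosen so that the controls drop out of the resulting identity.

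We finally mention a related result for Neural ODEs. Cuchiero, Larsson and Teichmann \cite{CLT} showed that five controlled vector fields interpolate finite training sets in every dimension at least two, and that generic fields do so. For \eqref{eq:intro} a fixed number of controls also suffices, but in high dimension smooth potentials must be specially chosen.

\section{Neural Partial Differential Equations with Finitely Many Controls}

\subsection{The wave equation}

Let $\omega=e^{-|x|^2}$ and $\cH=H^1_\omega(\R^d)\times L^2_\omega(\R^d)$, where the spaces are taken with respect to $\omega\,dx$. We write $\|\cdot\|$ for the norm of $L^2_\omega$, and $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives. The operator $L=-\Delta+2x\cdot\nabla$ is self-adjoint on $L^2_\omega$, with quadratic form $\|\nabla u\|^2$. Its eigenvalues are $0,2,4,\dots$, and the Hermite polynomials form an eigenbasis. The identity $2\int|x|^2u^2\omega=\int\dv(xu^2)\,\omega$ and the density of $C_c^\infty$ give
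\begin{equation}\label{eq:x}
\big\||x|u\big\|\le C\|u\|_{H^1_\omega}.
\end{equation}

The following assumption is in force throughout.

\begin{assumption}
The activation $\sigma:\R\to\R$ is a fixed Lipschitz function with $\sigma(0)=0$. The choice $\sigma=0$ is allowed.
\end{assumption}

We write \eqref{eq:intro} as
\begin{equation}\label{eq:wave}
\partial_t^2m+Lm+\Theta m=\sigma(m),\qquad M=(m,v)=(m,\partial_tm).
\end{equation}
Let $e^{t\cX}$ be the group on $\cH$ corresponding to $\Theta=0$ and $\sigma=0$. Its norm is at most $e^{|t|}$. Suppose that $|\Theta|_1:=\int_0^T\|\Theta(t)\|_{L^\infty}\,dt$ is finite. By the contraction principle, each $M_0\in\cH$ gives a unique mild solution $M\in C([0,T];\cH)$,
\[
M(t)=e^{t\cX}M_0+\int_0^te^{(t-t')\cX}\big(0,\sigma(m(t'))-\Theta(t')m(t')\big)\,dt'.
\]
We set $\cS^T_\Theta M_0=M(T)$. For maps $F,G:\cH\to\cH$, let
\[
\dist(F,G)=\sup_{M\ne0}\frac{\|FM-GM\|_\cH}{\|M\|_\cH}.
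\]
We have $\cS^T_\Theta0=0$, and Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
\Lip(\cS^T_\Theta)\le e^{(1+\Lip\sigma)T+|\Theta|_1},\qquad
\dist(\cS^T_\Theta,\cS^T_{\Theta'})\le C|\Theta-\Theta'|_1,
\end{equation}
where $C$ depends only on upper bounds for $T$, $\Lip\sigma$, $|\Theta|_1$ and $|\Theta'|_1$.

We use two more standard facts. If $(w,\partial_tw)\in C([0,T];\cH)$ and $\partial_t^2w+Lw\in L^1(0,T;L^2_\omega)$ in the sense of distributions, then $w$ obeys Duhamel's formula, as one sees by testing against Hermite polynomials. Also, by the energy estimate on cones, the support of a solution of \eqref{eq:wave} spreads with speed at most one.

\subsection{From supervised learning to universal families}

A \emph{family} of size $s+1$ is a tuple $\theta=(\theta_0,\dots,\theta_s)$ of real functions in $L^\infty(\R^d)$. It is \emph{smooth} if its members lie in $C_b^\infty$. A control $\fp:[0,T]\to\R^{s+1}$ produces the potential $\fp\cdot\theta=\sum_j\fp_j(t)\theta_j(x)$.

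\begin{definition}\label{def:universal}
A family $\theta$ is \emph{universal} if, for all $T,\varepsilon>0$, every $\Theta\in L^\infty(\R^d\times(0,T))$ and every finite set $E\subset\cH$, there is a piecewise constant control $\fp$ on $[0,T]$ such that
\[
\max_{M\in E}\big\|\cS^T_{\fp\cdot\theta}M-\cS^T_\Theta M\big\|_\cH<\varepsilon .
\]
A smooth family $(1,\theta_1,\dots,\theta_s)$ is \emph{stably universal} if for every ball $U$ there is $\delta>0$ such that $(1,\theta_1+g_1,\dots,\theta_s+g_s)$ is universal whenever $g_j\in C_c^\infty(U)$ and $\|g_j\|_{C^1}<\delta$.
\end{definition}

For a finite training set $(M_0^i,M_T^i)_i$, consider the loss
\[
J(\Theta)=\sum_i\|\cS^T_\Theta M_0^i-M_T^i\|_\cH^2 .
\]
Universality is equivalent to the equality $\inf_\fp J(\fp\cdot\theta)=\inf_{\Theta\in L^\infty}J(\Theta)$ for every training set and every $T$. One implication is immediate, and for the other one takes $M_T^i=\cS_\Theta^TM_0^i$.

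\section{Bilinear Control with Few Potentials}\label{sec:upper}

Put
\[
\mu_j=\pi^j\sum_{l=0}^d\pi^{-l},\qquad j=0,\dots,d .
\]
The numbers $1/\mu_j$ add up to one. They are linearly independent over $\mathbb{Q}$, since $\pi$ is transcendental. By the Cauchy--Schwarz inequality, the form $\sum_j\mu_jc_j^2-(\sum_jc_j)^2$ on $\R^{d+1}$ is nonnegative and vanishes exactly on the multiples of $(1/\mu_j)_j$. Its matrix is therefore a Gram matrix of rank $d$. This gives vectors $\xi_0,\dots,\xi_d$ that span $\R^d$ and satisfy
\begin{equation}\label{eq:gram}
\xi_j\cdot\xi_l=\mu_j\delta_{jl}-1,\qquad \sum_{j=0}^d\frac{\xi_j}{\mu_j}=0 .
\end{equation}

\begin{thm}\label{thm:three}
For every $d\ge1$, the family
$\big(1,\ \sum_{j}\cos(\xi_j\cdot x),\ \sum_{j}\sin(\xi_j\cdot x)\big)$
is universal.
\end{thm}

\begin{thm}\label{thm:inj}
A smooth family $(1,\theta_1,\dots,\theta_s)$ is universal whenever $(\theta_1,\dots,\theta_s):\R^d\to\R^s$ is injective. The family $(1,\tanh x_1,\dots,\tanh x_d)$ is stably universal.
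\end{thm}

\begin{thm}\label{thm:one}
In the Banach space of bounded uniformly continuous functions on $\R^d$, the functions $\theta_0$ for which the one-member family $(\theta_0)$ is universal contain a dense $G_\delta$ set.
\end{thm}

\begin{thm}\label{thm:control}
Let $\theta$ be universal and let $M_0=(m_0,v_0)\in\cH$. Assume that $m_0\ne0$ almost everywhere, or that $m_0=0$ and $v_0$ is a nonzero polynomial. Then for all $M_T\in\cH$ and $T,\varepsilon>0$ there is a piecewise constant control $\fp$ with
$\|\cS^T_{\fp\cdot\theta}M_0-M_T\|_\cH<\varepsilon$.
\end{thm}

\begin{remark}
Theorem \ref{thm:control} covers all initial states in \cite[Theorem 4.3 and Proposition 4.5]{BTW}. Our proofs do not use those results.
\end{remark}

The proofs rest on Propositions \ref{prop:square} and \ref{prop:osc}. Until Subsection \ref{sub:proofs}, $\theta$ is an arbitrary fixed family.

\subsection{Saturating space}

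We use the formalism of \cite{BPP}, with finite sets of states in place of single states. Let $T\ge0$. A map $F:\cH\to\cH$ is \emph{$T$-attainable} if, for every finite $E\subset\cH$ and every $\varepsilon>0$, there is a piecewise constant control $\fp$ of duration $T'\in[T,T+\varepsilon)$ with $\|\cS^{T'}_{\fp\cdot\theta}M-FM\|_\cH<\varepsilon$ for all $M\in E$. Two rules follow.

\begin{enumerate}[(R1)]
\item If $F$ is $T_1$-attainable and $G$ is $T_2$-attainable, then $F\circ G$ is $(T_1+T_2)$-attainable.
\item If $F_n$ is $T_n$-attainable, $T_n\ge T$, $T_n\to T$ and $F_n\to F$ pointwise, then $F$ is $T$-attainable.
\end{enumerate}

Rule (R2) is immediate. For (R1), first choose a control that approximates $F$ on $G(E)$. Its solution map is Lipschitz, so it suffices to precede it by a control that approximates $G$ on $E$ well enough.

For $f\in L^\infty(\R^d)$, define the \emph{kick} $K_f(m,v)=(m,v-fm)$, and set
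\[
\cC=\{f\in L^\infty: K_{cf}\text{ is $0$-attainable for all }c\ge0\},\qquad
\cW=\cC\cap(-\cC),\qquad \cA=\cW\cap C_b^\infty .
\]
Since $K_fK_g=K_{f+g}$, the set $\cC$ is a convex cone and $\cW$ is a vector space. By (R2) and dominated convergence, both are closed under bounded almost everywhere convergence.

\begin{lem}\label{lem:kick}
Let $f\in L^\infty(\R^d)$, and let $q_\tau(t)\ge0$ satisfy $\int_0^\tau q_\tau=1$. Then $\cS^\tau_{q_\tau f}\to K_f$ pointwise as $\tau\to0$. In particular, $\theta_0,\dots,\theta_s\in\cW$.
\end{lem}

\begin{proof}
By \eqref{eq:gronwall}, the solution is bounded in $\cH$ uniformly in $\tau\le1$. Hence $\|m(t)-m_0\|\le C\tau$, and
\[
M(\tau)=e^{\tau\cX}M_0-\int_0^\tau q_\tau(t)\,e^{(\tau-t)\cX}(0,fm_0)\,dt+O(\tau).
\]
The strong continuity of the group gives the limit. For the last claim, take $q_\tau=1/\tau$.
\end{proof}

\begin{lem}\label{lem:trotter}
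Let $\Theta\in L^\infty(\R^d\times(0,T))$ satisfy $\int_a^b\Theta\,dt\in\cW$ whenever $0\le a<b\le T$. Then $\cS^T_\Theta$ is $T$-attainable. If $\cW=L^\infty(\R^d)$, then $\theta$ is universal.
\end{lem}

\begin{proof}
Let $h=T/n$, $t_j=jh$, $f_j=\int_{t_j}^{t_{j+1}}\Theta\,dt$ and $F_j=\cS^h_0\circ K_{f_j}$. The composition $F_{n-1}\circ\dots\circ F_0$ is $T$-attainable by (R1), and $\Lip F_j\le e^{Ch}$.

Let $M(t)=\cS^t_\Theta M_0$. On $[t_j,t_{j+1}]$, both $m(t)$ and the displacement of $\cS_0^{t-t_j}K_{f_j}M(t_j)$ stay within $Ch$ of $m(t_j)$ in $L^2_\omega$. Subtracting the two Duhamel formulas, we obtain
\[
\|M(t_{j+1})-F_jM(t_j)\|_\cH\le Ch^2+C\int_{t_j}^{t_{j+1}}\sup_{|r|\le h}\big\|(e^{r\cX}-I)(0,\Theta(t)m(t))\big\|_\cH\,dt .
\]
By dominated convergence, the sum of these errors tends to zero as $n\to\infty$. A telescoping sum gives $F_{n-1}\circ\dots\circ F_0M_0\to M(T)$, and (R2) proves the first claim.

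Suppose now that $\cW=L^\infty$, and fix $\Theta$, $E$ and a small $\delta>0$. There is a control of duration in $[T-\delta,T)$ that approximates $\cS_\Theta^{T-\delta}$ on $E$ within $\delta$. Extend it by zero up to time $T$. The maps $t\mapsto\cS^t_\Theta M$ and $(t,M)\mapsto\cS_0^tM$ are continuous, so the resulting states tend to $\cS_\Theta^TM$, $M\in E$, as $\delta\to0$.
\end{proof}

\subsection{Elementary control steps}

\subsubsection{Squares of either sign}

The step used in \cite{P,BTW,BPP} produces the kick $K_{f^2}$. With the help of the constant potential, we also obtain $K_{-f^2}$.

\begin{prop}\label{prop:square}
If $1\in\cW$ and $f\in\cA$, then $f^2\in\cA$.
\end{prop}

\begin{proof}
\textbf{Step 1. The Mathieu equation.}
For $n\in\{1,3\}$, let $y_1(r,\lambda)$ and $y_2(r,\lambda)$ solve
\[
y''+(1+\lambda\cos nr)y=0,
\]
with $(y,y')=(1,0)$ and $(0,1)$, respectively, at $r=0$. They are smooth in $(r,\lambda)$. Write $y_1=\cos r+\lambda u_1+\lambda^2u_2+O(\lambda^3)$. Then $u_1''+u_1=-\cos nr\cos r$ and $u_2''+u_2=-u_1\cos nr$, with zero initial data. Hence
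\[
u_1=-\frac12+\frac{\cos r}3+\frac{\cos2r}6\quad(n=1),\qquad
u_1=-\frac{\cos r}5+\frac{\cos2r}6+\frac{\cos4r}{30}\quad(n=3).
\]
In both cases $u_1'(2\pi)=0$, while $u_2'(2\pi)=-\int_0^{2\pi}u_1\cos nr\cos r\,dr$. Therefore
\begin{equation}\label{eq:mathieu}
y_1'(2\pi,\lambda)=\kappa_n\lambda^2+O(\lambda^3),\qquad \kappa_1=\frac{5\pi}{12}>0,\qquad\kappa_3=-\frac{\pi}{10}<0 .
\end{equation}

For $0<\tau\le1$, consider
\[
\Theta_\tau(x,t)=\tau^{-2}\big(1+\sqrt\tau f(x)\cos(nt/\tau)\big),\qquad 0\le t\le2\pi\tau .
\]
By Lemma \ref{lem:trotter}, $\cS^{2\pi\tau}_{\Theta_\tau}$ is $2\pi\tau$-attainable. We will show that it tends pointwise to $K_{-\kappa_nf^2}$ as $\tau\to0$. Applying this to all multiples of $f$ and both values of $n$, we get $\pm f^2\in\cC$ from (R2).

\textbf{Step 2. An approximate solution.}
Fix $(m_0,v_0)\in\cH$. Let $m^\tau$ and $v^\tau$ be the projections of $m_0$ and $v_0$ on the eigenspaces of $L$ with eigenvalue at most $\tau^{-2}$. Then $(m^\tau,v^\tau)\to(m_0,v_0)$ in $\cH$. Dominated convergence in the Hermite expansions also gives
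\begin{equation}\label{eq:cutoff}
\tau^{-1}\|m_0-m^\tau\|+\tau\|Lm^\tau\|+\tau\|v^\tau\|_{H^1_\omega}+\tau^2\|Lv^\tau\|\longrightarrow0 .
\end{equation}
Set $Y_i(x,t)=y_i(t/\tau,\sqrt\tau f(x))$ and $w=Y_1m^\tau+\tau Y_2v^\tau$. Then $\partial_t^2w+\Theta_\tau w=0$, with initial data $(m^\tau,v^\tau)$.

The functions $Y_i$ and their first two space derivatives are uniformly bounded. By \eqref{eq:x}, $\|L(Y_iu)\|\le C(\|Lu\|+\|u\|_{H^1_\omega})$ for every polynomial $u$. So \eqref{eq:cutoff} implies
\begin{equation}\label{eq:residual}
\int_0^{2\pi\tau}\big(\|Lw\|+\|w\|\big)\,dt\longrightarrow0 .
\end{equation}
At $t=2\pi\tau$ we have $Y_1\to1$ in $W^{1,\infty}$, $\tau Y_2v^\tau\to0$ in $H^1_\omega$, and
\[
\partial_tw=\tau^{-1}y_1'(2\pi,\sqrt\tau f)\,m^\tau+y_2'(2\pi,\sqrt\tau f)\,v^\tau .
\]
Using \eqref{eq:mathieu} and $y_2'(2\pi,0)=1$, we find that $(w,\partial_tw)(2\pi\tau)\to(m_0,v_0+\kappa_nf^2m_0)$ in $\cH$.

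\textbf{Step 3. The error.}
Let $m$ solve \eqref{eq:wave} with potential $\Theta_\tau$ and data $(m_0,v_0)$. The difference $z=m-w$ satisfies
\[
\partial_t^2z+(L+\tau^{-2})z=-(\Theta_\tau-\tau^{-2})z+\sigma(w+z)-Lw .
\]
Put $N^2=\|\partial_tz\|^2+\|\nabla z\|^2+\tau^{-2}\|z\|^2$. Since $\|z\|\le\tau N$ and $|\Theta_\tau-\tau^{-2}|\le C\tau^{-3/2}$, the energy inequality for $L+\tau^{-2}$ gives
\[
N(t)\le N(0)+C\int_0^t\big(\tau^{-1/2}N+\|w\|+\|Lw\|\big)\,dt' .
\]
By \eqref{eq:cutoff}, $N(0)\to0$. Gr\"onwall's inequality and \eqref{eq:residual} now give $N(2\pi\tau)\to0$. As $\|(z,\partial_tz)\|_\cH\le N$, the proof is complete.
\end{proof}

\begin{cor}\label{cor:algebra}
Suppose that $1\in\cW$. Then $\cA$ is an algebra, and $F\circ f\in\cW$ for all $f\in\cA$ and all continuous $F:\R\to\R$. If $\cA$ separates the points of $\R^d$, then $\theta$ is universal.
\end{cor}

\begin{proof}
The first claim follows by polarization, and the second from the Weierstrass theorem. Suppose that $\cA$ separates points, and let $g$ be bounded and continuous. The Stone--Weierstrass theorem gives $f_n\in\cA$ with $|f_n-g|\le1/n$ on $\{|x|\le n\}$. The truncations of $f_n$ at the levels $\pm\|g\|_{L^\infty}$ lie in $\cW$ and converge boundedly to $g$, so $g\in\cW$. Every $L^\infty$ function is the bounded almost everywhere limit of its mollifications. Hence $\cW=L^\infty$, and Lemma \ref{lem:trotter} applies.
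\end{proof}

\subsubsection{Fast travelling waves}

A \emph{phase} is a smooth real function $\eta(x,t)=\nu t+\psi(x)$ with $\nu\in\R$ and $\nabla\psi\in C_b^\infty$. We set $D(\eta)=\nu^2-|\nabla\psi|^2$, and call $\eta$ \emph{noncharacteristic} if $\inf|D(\eta)|>0$. Fix $b\in C_c^\infty(0,1)$ with $\int b^2=1$, and put $b_\tau(t)=\tau^{-1/2}b(t/\tau)$. Then $\int b_\tau^2=1$ and $\int|b_\tau|\le\sqrt\tau$.

\begin{prop}\label{prop:osc}
Let $a_1,\dots,a_n\in C_b^\infty$ be real. Let $\eta_1,\dots,\eta_n$ be phases such that all $\eta_j$, all $\eta_j+\eta_l$, and all $\eta_j-\eta_l$ with $j\ne l$ are noncharacteristic. Define
\[
\Theta_{\tau,k}=k\,b_\tau(t)\sum_{j}a_j\cos(k\eta_j),\qquad f=\sum_j\frac{a_j^2}{2D(\eta_j)} .
\]
Then there is $C$, independent of $\tau\in(0,1]$, such that
\[
\limsup_{k\to\infty}\ \dist\big(\cS^\tau_{\Theta_{\tau,k}},\cS^\tau_{b_\tau^2f}\big)\le C\sqrt\tau .
\]
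\end{prop}

\begin{proof}
Fix $\tau$, and write $\Theta=\Theta_{\tau,k}$ and $\Box=\partial_t^2-\Delta$. Bounds written $O(1/k)$ are uniform on $\R^d\times[0,\tau]$ and may depend on $\tau$. Constants written $C$ depend on neither $\tau$ nor $k$.

\textbf{Step 1. Correctors.}
By an amplitude we mean a complex function in $C_b^\infty(\R^d\times[0,\tau])$ that is independent of $k$ and vanishes for $t$ near $0$ and $\tau$. If $A$ is an amplitude and $\eta$ is noncharacteristic, then
\begin{equation}\label{eq:wkb}
\Box\big(D(\eta)^{-1}Ae^{ik\eta}\big)=(-k^2A+kA_1+A_2)e^{ik\eta}
\end{equation}
for some amplitudes $A_1,A_2$. Let
\[
g_1=k^{-1}b_\tau\sum_jD(\eta_j)^{-1}a_j\cos(k\eta_j).
\]
Applying \eqref{eq:wkb}, and expanding the products of cosines in $\Theta g_1$, we obtain
\[
\Box g_1+\Theta(1+g_1)=b_\tau^2f+\sum_\eta A_\eta e^{ik\eta}+O(1/k).
\]
Here the $A_\eta$ are amplitudes, the terms occur in conjugate pairs, and each $\eta$ is, up to sign, one of the noncharacteristic phases in the statement. Define the real functions
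\[
g_2=k^{-2}\sum_\eta D(\eta)^{-1}A_\eta e^{ik\eta},\qquad h=1+g_1+g_2 .
\]
Using \eqref{eq:wkb} again, together with $\Theta g_2=O(1/k)$, we get
\begin{equation}\label{eq:h}
\Box h+\Theta h=b_\tau^2fh+O(1/k),\quad h=1+O(1/k),\quad |\partial_th|+|\nabla h|\le C|b_\tau|+O(1/k).
\end{equation}
Moreover, $h=1$ for $t$ near $0$ and $\tau$.

\textbf{Step 2. Change of unknown.}
Let $m$ solve \eqref{eq:wave} with potential $\Theta$ and data $M_0$. For large $k$, set $w=m/h$ and $W=(w,\partial_tw)$. Then $W\in C([0,\tau];\cH)$, $W(0)=M_0$ and $W(\tau)=\cS_\Theta^\tau M_0$. Substituting $m=hw$ gives
\[
\partial_t^2w+Lw+b_\tau^2fw=\sigma(w)+R,
\]
where
\[
hR=\sigma(hw)-h\sigma(w)-2\partial_th\,\partial_tw+2\nabla h\cdot\nabla w-2(x\cdot\nabla h)w-(\Box h+\Theta h-b_\tau^2fh)w .
\]
By \eqref{eq:h} and \eqref{eq:x},
\[
\|R(t)\|\le\big(C|b_\tau(t)|+O(1/k)\big)\|W(t)\|_\cH .
\]
For large $k$, Gr\"onwall's inequality first gives $\sup_t\|W(t)\|_\cH\le C\|M_0\|_\cH$. A second application gives
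\[
\big\|W(\tau)-\cS^\tau_{b_\tau^2f}M_0\big\|_\cH\le C\int_0^\tau\|R\|\,dt\le\big(C\sqrt\tau+O(1/k)\big)\|M_0\|_\cH .\qedhere
\]
\end{proof}

\begin{cor}\label{cor:gradient}
Suppose that $1\in\cW$. Then $|\nabla\psi|^2\in\cC$ for every $\psi\in\cA$. If $\psi_1,\dots,\psi_n\in\cA$ and $\sum_j|\nabla\psi_j|^2\in\cW$, then $\nabla\psi_j\cdot\nabla\psi_l\in\cA$ for all $j,l$.
\end{cor}

\begin{proof}
Take $\nu>\|\nabla\psi\|_{L^\infty}$ and $c\ge0$. Apply Proposition \ref{prop:osc} with the single phase $\nu t+\psi$ and $a_1=\sqrt{2c}$. Since $\cos k\psi$ and $\sin k\psi$ lie in $\cW$, Lemma \ref{lem:trotter} shows that $\cS^\tau_{\Theta_{\tau,k}}$ is $\tau$-attainable. Choose $k=k(\tau)$ large and let $\tau\to0$. By Lemma \ref{lem:kick} and (R2), the kick associated with $c/(\nu^2-|\nabla\psi|^2)$ is $0$-attainable. Consequently
\[
\frac{\nu^4}{\nu^2-|\nabla\psi|^2}-\nu^2\in\cC .
\]
This function tends uniformly to $|\nabla\psi|^2$ as $\nu\to\infty$, which proves the first claim.

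Under the hypothesis of the second claim,
\[
-|\nabla\psi_j|^2=\sum_{l\ne j}|\nabla\psi_l|^2-\sum_l|\nabla\psi_l|^2\in\cC .
\]
Hence $\pm2\nabla\psi_j\cdot\nabla\psi_l=|\nabla(\psi_j\pm\psi_l)|^2-|\nabla\psi_j|^2-|\nabla\psi_l|^2\in\cC$.
\end{proof}

\subsection{Proofs of the theorems}\label{sub:proofs}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Let $\cA_{\mathbb C}=\cA+i\cA$, which is an algebra by Corollary \ref{cor:algebra}. For $n\in\mathbb Z$ and $c\in\R^{d+1}$, set
\[
P_n(c)=\sum_{j=0}^dc_je^{in\xi_j\cdot x}.
\]
Products of vectors in $\R^{d+1}$ are taken componentwise, and $\mathbf 1=(1,\dots,1)$. By Lemma \ref{lem:kick}, $P_{\pm1}(\mathbf 1)\in\cA_{\mathbb C}$. From \eqref{eq:gram} we obtain, for the complex bilinear dot product,
\begin{equation}\label{eq:P}
\nabla P_n(c)\cdot\nabla P_l(c')=nl\,\big[P_n(c)P_l(c')-P_{n+l}(\mu cc')\big].
\end{equation}
Since $\overline{P_n(c)}=P_{-n}(c)$, a special case is
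\[
|\nabla\operatorname{Re}P_n(c)|^2+|\nabla\operatorname{Im}P_n(c)|^2=n^2\Big(\sum_j\mu_jc_j^2-|P_n(c)|^2\Big).
\]
The right side lies in $\cA$ whenever $P_n(c)\in\cA_{\mathbb C}$.

Suppose that $P_n(c),P_l(c')\in\cA_{\mathbb C}$ with $nl\ne0$. Corollary \ref{cor:gradient} then applies to their four real and imaginary parts, so the left side of \eqref{eq:P} lies in $\cA_{\mathbb C}$. It follows that $P_{n+l}(\mu cc')\in\cA_{\mathbb C}$. Using this rule with $P_1(\mathbf 1)$ and then with $P_{-1}(\mathbf 1)$, we get
\[
P_1(c)\in\cA_{\mathbb C}\ \Longrightarrow\ P_2(\mu c)\in\cA_{\mathbb C}\ \Longrightarrow\ P_1(\mu^2c)\in\cA_{\mathbb C}.
\]
Thus $\sum_j\mu_j^{2k}e^{i\xi_j\cdot x}\in\cA_{\mathbb C}$ for $k=0,\dots,d$. The numbers $\mu_j^2$ are distinct. Inverting a Vandermonde matrix shows that each $e^{i\xi_j\cdot x}$ lies in $\cA_{\mathbb C}$.

These functions separate points. Indeed, suppose that $\xi_j\cdot(x-x')=2\pi n_j$ with integers $n_j$. Then \eqref{eq:gram} gives $\sum_jn_j/\mu_j=0$, so all $n_j$ vanish. Since the $\xi_j$ span $\R^d$, we have $x=x'$. Corollary \ref{cor:algebra} completes the proof.
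\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inj}]
The first claim follows from Lemma \ref{lem:kick} and Corollary \ref{cor:algebra}. For the second, the map $\Phi(x)=(\tanh x_j)_j$ is a diffeomorphism onto the convex set $(-1,1)^d$. If $g$ is supported in a given ball and is small enough in $C^1$, then $\Lip(g\circ\Phi^{-1})<1$. Hence $\Phi+g=(\mathrm{id}+g\circ\Phi^{-1})\circ\Phi$ is injective.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Choose a countable subset of $C_c^\infty(\R^d)$ that is uniformly dense in $C_c(\R^d)$. Let $\mathcal D$ consist of the functions $\pm a^2$ with $a$ in this subset. For $f\in\mathcal D$ and $n\ge1$, let $\mathcal U_{f,n}$ be the set of bounded uniformly continuous $\theta_0$ such that
\[
\dist\big(\cS^\tau_{\fp\theta_0},\cS^\tau_{b_\tau^2f}\big)<1/n
\]
for some $\tau\in(0,1/n)$ and some piecewise constant $\fp$. This set is open by \eqref{eq:gronwall}.

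We show that it is dense. By mollification, it suffices to approximate a given $\theta_*\in C_b^\infty$. Write $f=\pm a^2$, fix $\varepsilon>0$, and consider
\[
\theta_0=\theta_*+\varepsilon a\cos(kx_1),\qquad \fp(t)=ck\,b_\tau(t)\cos(k\nu t),\qquad \nu^2=1\pm\frac{c^2\varepsilon^2}4 ,
\]
where $c>0$ is small and the sign is the one in $f$. The potential $\fp\theta_0$ has the form in Proposition \ref{prop:osc}, with phases $\nu t$, $\nu t+x_1$, $\nu t-x_1$ and coefficients $c\theta_*$, $c\varepsilon a/2$, $c\varepsilon a/2$. The relevant values of $D$ are
\[
\nu^2,\quad\nu^2-1,\quad4\nu^2,\quad4\nu^2-1,\quad4\nu^2-4,\quad-1,\quad-4,
\]
and none vanishes. The effective potential is
\[
\tilde f=\frac{c^2\theta_*^2}{2\nu^2}+\frac{c^2\varepsilon^2a^2}{4(\nu^2-1)}=f+\frac{c^2\theta_*^2}{2\nu^2}.
\]
By \eqref{eq:gronwall}, we may fix $c$ so that $\dist(\cS^\tau_{b_\tau^2\tilde f},\cS^\tau_{b_\tau^2f})<1/(3n)$ for all $\tau\le1$. By Proposition \ref{prop:osc}, we then choose $\tau<1/n$, and afterwards $k$, so that $\dist(\cS^\tau_{\fp\theta_0},\cS^\tau_{b_\tau^2\tilde f})<1/(3n)$. Finally, we replace $\fp$ by a piecewise constant function close to it in $L^1$. Thus $\theta_0\in\mathcal U_{f,n}$ and $\|\theta_0-\theta_*\|_{L^\infty}\le\varepsilon\|a\|_{L^\infty}$, which proves density.

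By Baire's theorem, $\bigcap_{f,n}\mathcal U_{f,n}$ is a dense $G_\delta$ set. For $\theta_0$ in this set, Lemma \ref{lem:kick} and (R2) show that $K_f$ is $0$-attainable for all $f\in\mathcal D$. Every function in $C_c$ is a difference of two squares of functions in $C_c$. By (R1) and (R2), $K_f$ is therefore $0$-attainable for all $f\in C_c$, and then for all $f\in L^\infty$. So $\cW=L^\infty$, and Lemma \ref{lem:trotter} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}]
By universality, it suffices to show that the closure $\mathcal R$ of $\{\cS^T_\Theta M_0:\Theta\in L^\infty\}$ is $\cH$. As observed in \cite{BTW}, a solution of the linear equation with potential $\Theta$ solves \eqref{eq:wave} with the bounded potential $\Theta+\sigma(m)/m$, where the quotient is set to $0$ on $\{m=0\}$. We may therefore assume that $\sigma=0$. If $m_0=0$ and $v_0$ is a nonzero polynomial, a short free evolution makes the displacement a nonzero polynomial. So we may also assume that $m_0\ne0$ almost everywhere.

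We follow the three-stage scheme of \cite{P,BPP}. Choose $c>0$ such that $\sin(T\sqrt{2n+c})\ne0$ for all integers $n\ge0$. For $f,g\in L^\infty$, take $\Theta$ equal to $f/\tau$, $c$ and $g/\tau$ on $(0,\tau)$, $(\tau,T-\tau)$ and $(T-\tau,T)$, respectively. Letting $\tau\to0$ and using Lemma \ref{lem:kick} and \eqref{eq:gronwall}, we get $K_g\cS^T_cK_fM_0\in\mathcal R$. The functions $fm_0$ are dense in $L^2_\omega$, so
\[
K_g\cS_c^T(m_0,v)\in\mathcal R\qquad\text{for all }v\in L^2_\omega,\ g\in L^\infty .
\]
The displacement of this state is
\[
u=\cos(T\sqrt{L+c})\,m_0+(L+c)^{-1/2}\sin(T\sqrt{L+c})\,v .
\]
The last term can be any polynomial. Hence $u$ can be made arbitrarily close to the target displacement in $H^1_\omega$. Only countably many level sets of $u$ have positive measure, so by adding a small constant we can also ensure that $u\ne0$ almost everywhere. The functions $gu$ are then dense in $L^2_\omega$, and a suitable $g$ brings the velocity close to its target.
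\end{proof}

\begin{remark}\label{rmk:torus}
Lemmas \ref{lem:kick} and \ref{lem:trotter}, the two propositions and their corollaries hold on $\R^d/2\pi\mathbb Z^d$ with $\omega=1$ and $L=-\Delta$. The proofs are the same, without the drift terms. There the family $(1,\sum_{j=1}^dj\cos x_j,\sum_{j=1}^dj\sin x_j)$ is universal. Indeed, for $P_n(c)=\sum_jc_je^{inx_j}$, identity \eqref{eq:P} becomes $\nabla P_n(c)\cdot\nabla P_l(c')=-nlP_{n+l}(cc')$, which is constant when $l=-n$. The proof of Theorem \ref{thm:three} then produces all sums $\sum_jj^{2k+1}e^{ix_j}$, and hence each $e^{ix_j}$. The Klein--Gordon equation is the case $\sigma(m)=-m$.
\end{remark}

\section{Lower Bounds on the Number of Potentials}\label{sec:lower}

\begin{definition}
A family $\theta$ is \emph{obstructed} if there exist $m_0,f\in C_c^\infty(\R^d)$ and $c,T_0>0$ such that
\begin{equation}\label{eq:obstructed}
\big\|\cS^T_{\fp\cdot\theta}(m_0,fm_0)-(m_0,0)\big\|_\cH\ge c
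\end{equation}
for all $T\in(0,T_0]$ and all $\fp\in L^1(0,T;\R^{s+1})$.
\end{definition}

By Lemma \ref{lem:kick}, $\cS^T_{f/T}(m_0,fm_0)\to(m_0,0)$ as $T\to0$. Hence an obstructed family is not universal. Note that finite speed of propagation does not prevent this task, since the target is supported within the support of the initial state.

\begin{thm}\label{thm:lower}
\leavevmode
\begin{enumerate}[(i)]
\item Let $d\ge1$. If $\theta_0\in L^\infty$ is $C^1$ on some nonempty open set, then $(\theta_0)$ is obstructed.
\item Let $d\ge2$. If $\theta_1\in L^\infty$ is $C^\infty$ on some nonempty open set, then $(1,\theta_1)$ is obstructed.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:generic}
Let $1\le s\le d-1$. There is a set $\mathcal O\subset(C_b^\infty)^s$, open for the $C^2$ norm, with the following properties.
\begin{enumerate}[(i)]
\item If $(\theta_1,\dots,\theta_s)\in\mathcal O$, then $(1,\theta_1,\dots,\theta_s)$ is obstructed.
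\item Every element of $(C_b^\infty)^s$ can be moved into $\mathcal O$ by a smooth perturbation that is supported in any prescribed ball and is arbitrarily small in $C^1$.
\item If $s(s+3)\le2d$, the perturbation can be made arbitrarily small in any $C^k$ norm.
\end{enumerate}
\end{thm}

Together with Theorems \ref{thm:three} and \ref{thm:inj}, these results determine two minimal sizes.

\begin{cor}
Among smooth families with $\theta_0=1$, the least size of a universal family is $\min\{d+1,3\}$, and the least size of a stably universal family is $d+1$.
\end{cor}

Both theorems follow from Proposition \ref{prop:monotone} below, for suitable vector fields.

\subsection{A monotone momentum}

Let $U$ be a ball centered at $x_0$, and let $B_r$ be the concentric ball of radius $r$. Let $V$ be a smooth vector field on $U$, and write $Vu=V\cdot\nabla u$. Let $\rho\in C^1(U)$ be positive. We require that
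\begin{equation}\label{eq:tangent}
\rho\theta_j\in C^1(U)\quad\text{and}\quad V(\rho\theta_j)=0,\qquad j=0,\dots,s .
\end{equation}
Set $\beta=\frac12\omega^{-1}\dv(\omega V)$ and $Am=Vm+\beta m$, so that
\begin{equation}\label{eq:skew}
\omega\,m\,Am=\tfrac12\dv(\omega Vm^2).
\end{equation}
Define a functional $Q$ and, at each point of $U$, a quadratic form $\cB$ by
\[
Q(m,v)=\int\rho\,v\,Am\ \omega\,dx,\qquad
\cB(\xi)=-\sum_{i,j}\partial_i(\rho V_j)\,\xi_i\xi_j+\frac12(V\rho)|\xi|^2 .
\]

\begin{lem}\label{lem:virial}
Assume \eqref{eq:tangent}. Let $m$ solve \eqref{eq:wave} with $\Theta=\fp\cdot\theta$ and $\fp\in L^1$, and suppose that $m$ is supported in a fixed compact subset of $U$. Then $t\mapsto Q(m,v)$ is absolutely continuous, and
\begin{equation}\label{eq:virial}
\frac{dQ}{dt}=\int\Big[-\frac12(V\rho)v^2+\cB(\nabla m)-m\nabla m\cdot\nabla(\rho\beta)+\rho\,\sigma(m)Am\Big]\omega\,dx .
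\end{equation}
\end{lem}

\begin{proof}
First let $m$ be smooth in $x$, with $\partial_t^2m+Lm=F$. Then
\[
\frac{dQ}{dt}=\int\big[\rho\,v\,Av-\nabla m\cdot\nabla(\rho Am)+\rho F\,Am\big]\omega\,dx .
\]
By \eqref{eq:skew}, the first term equals $-\frac12\int(V\rho)v^2\omega$. For the second, expand
\[
\nabla m\cdot\nabla(\rho Am)=\sum_{i,j}\partial_i(\rho V_j)\,\partial_im\,\partial_jm+\frac\rho2V|\nabla m|^2+\rho\beta|\nabla m|^2+m\nabla m\cdot\nabla(\rho\beta).
\]
After an integration by parts, the two middle terms have total integral $-\frac12\int(V\rho)|\nabla m|^2\omega$. This gives \eqref{eq:virial} with $F$ in place of $\sigma(m)$.

For a mild solution, put $F=\sigma(m)-\Theta m$ and mollify $m$ in $x$. The mollified states converge in $C([0,T];\cH)$. Their sources converge to $F$ in $L^1(0,T;L^2_\omega)$, because the only term of $L$ with variable coefficients is of first order. The time-integrated identity therefore passes to the limit. Finally, \eqref{eq:skew} and \eqref{eq:tangent} give
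\[
\int\rho\theta_j\,m\,Am\ \omega\,dx=-\frac12\int V(\rho\theta_j)\,m^2\omega\,dx=0,
\]
so the control term vanishes.
\end{proof}

\begin{prop}\label{prop:monotone}
Assume \eqref{eq:tangent} and one of the following conditions:
\begin{enumerate}[(a)]
\item $V\rho(x_0)<0$, and $\cB$ is positive definite at $x_0$;
\item $\rho=1$, and $\cB(\xi)\ge(Z\cdot\xi)^2$ near $x_0$, for a smooth vector field $Z$ with $Z(x_0)\ne0$.
\end{enumerate}
Then there is $r>0$ such that, for every $L^1$ control, $Q$ is nondecreasing along all solutions supported in $B_r$. Moreover, $\theta$ is obstructed.
\end{prop}

\begin{proof}
\textbf{Step 1. Monotonicity.}
The constants below are independent of the control and of the small radius $r$.

In case (a), we have $V\rho\le0$ and $\cB(\xi)\ge c|\xi|^2$ on $B_r$. The last two terms of \eqref{eq:virial} are bounded by $C\|m\|(\|m\|+\|\nabla m\|)$. Poincar\'e's inequality $\|m\|\le Cr\|\nabla m\|$ absorbs them when $r$ is small.

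In case (b), put $\Sigma(y)=\int_0^y\sigma$, so that $|\Sigma(y)|\le Cy^2$. Integration by parts gives
\[
\int m\nabla m\cdot\nabla\beta\ \omega=\frac12\int m^2(L\beta)\,\omega,\qquad
\int\sigma(m)\,Vm\ \omega=-2\int\beta\,\Sigma(m)\,\omega .
\]
Hence $dQ/dt\ge\|Z\cdot\nabla m\|^2-C\|m\|^2$. Let $\ell(x)=Z(x_0)\cdot(x-x_0)$. The function $\omega^{-1}\dv(\omega\ell Z)$ equals $|Z(x_0)|^2>0$ at $x_0$. For small $r$, therefore,
\[
c\|m\|^2\le\int m^2\dv(\omega\ell Z)\,dx=-2\int\ell\,m\,(Z\cdot\nabla m)\,\omega\,dx\le Cr\|m\|\,\|Z\cdot\nabla m\| .
\]
Again $dQ/dt\ge0$ when $r$ is small.

\textbf{Step 2. A wave that cannot be stopped.}
Since $\cB\ne0$ at $x_0$, there is a point of $B_{r/2}$ where $V\ne0$. By prescribing the value and the gradient there, we find $m_0\in C_c^\infty(B_{r/2})$ such that $f:=m_0Am_0$ is not identically zero. Then
\[
Q(m_0,fm_0)=\int\rho f^2\omega\,dx=:q>0 .
\]
For $T\le r/2$, the solution starting from $(m_0,fm_0)$ stays supported in $B_r$, whatever the control. Let $\delta$ denote the left side of \eqref{eq:obstructed}. By Step 1,
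\[
q\le Q(m(T),v(T))\le C\|v(T)\|\,\|m(T)\|_{H^1_\omega}\le C\delta\big(\|m_0\|_{H^1_\omega}+\delta\big).
\]
This bounds $\delta$ from below, independently of $T$ and $\fp$.
\end{proof}

\begin{remark}
For $\sigma=0$, the obstruction also appears for two samples that both satisfy the hypotheses of \cite[Proposition 4.5]{BTW}. Take the inputs $(1,m_0)$ and $(1,0)$, with $m_0$ as in Step 2. Their difference is $(0,m_0)$, so for every control the difference of the outputs has $Q\ge0$ when $T\le r/2$.

On the other hand, the free evolution $(m,v)$ of $(0,m_0)$ at time $T$ is smooth, and $m/T\to m_0$ in $H^1_\omega$ as $T\to0$. Thus $mAm\not\equiv0$ for small $T$, and the kick $K_{\lambda mAm}$ makes $Q$ negative for large $\lambda$. By Lemma \ref{lem:kick}, some bounded $\Theta$ on $(0,T)$ also makes $Q$ negative. If its two outputs are taken as targets, then $J(\Theta)=0$ while $\inf_\fp J(\fp\cdot\theta)>0$.
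\end{remark}

\subsection{Choice of the vector field}

In this subsection $\rho=1$, and $\cB$ also denotes the associated symmetric bilinear form. For smooth $u,w$, direct differentiation gives
\begin{equation}\label{eq:lie}
2\cB(\nabla u,\nabla w)=V(\nabla u\cdot\nabla w)-\nabla(Vu)\cdot\nabla w-\nabla u\cdot\nabla(Vw).
\end{equation}

\begin{lem}\label{lem:N}
Let $1\le s<d$, and let $\theta_1,\dots,\theta_s$ be bounded and smooth near $x_0$. Suppose that
\begin{itemize}
\item[(N)] the vectors $\nabla\theta_i(x_0)$ are linearly independent, and there is a vector $\zeta$ orthogonal to all of them such that $\big(\partial_\zeta(\nabla\theta_i\cdot\nabla\theta_j)(x_0)\big)_{i,j}$ is positive definite.
\end{itemize}
Then $(1,\theta_1,\dots,\theta_s)$ is obstructed.
\end{lem}

\begin{proof}
Let $e_1,\dots,e_{d-s}$ be an orthonormal basis of the orthogonal complement of the $\nabla\theta_i(x_0)$, and put $y_a=e_a\cdot(x-x_0)$. The functions $\theta_i,y_a$ are coordinates near $x_0$. Define $V$ by
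\[
V\theta_i=0,\qquad Vy_a=\zeta\cdot e_a-\Lambda y_a .
\]
Then \eqref{eq:tangent} holds, and $V(x_0)=\zeta$. By \eqref{eq:lie}, at $x_0$ we have
\[
2\cB(\nabla\theta_i,\nabla\theta_j)=\partial_\zeta(\nabla\theta_i\cdot\nabla\theta_j),\qquad
2\cB(\nabla\theta_i,e_a)=\partial_\zeta(\nabla\theta_i\cdot e_a),\qquad
\cB(e_a,e_b)=\Lambda\delta_{ab}.
\]
The first block is positive definite, and the first two blocks do not depend on $\Lambda$. So $\cB$ is positive definite at $x_0$ for large $\Lambda$. Condition (b) of Proposition \ref{prop:monotone} then holds with a small constant vector $Z$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In either part, suppose first that the potential in question is constant on some ball. Take $\rho=1$ and $V=-(x-x_0)$ there. Then $\cB(\xi)=|\xi|^2$, and Proposition \ref{prop:monotone}(b) applies. We now exclude this case.

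(i) After changing the signs of $\theta_0$ and $\fp$ if necessary, there is a point $x_0$ near which $\theta_0$ is $C^1$ and positive, and at which $\nabla\theta_0\ne0$. Take
\[
\rho=1/\theta_0,\qquad V=-\nabla\rho(x_0)-\Lambda(x-x_0).
\]
Then \eqref{eq:tangent} holds, and $V\rho(x_0)=-|\nabla\rho(x_0)|^2<0$. At $x_0$, the form $\cB$ is the sum of $\Lambda\rho(x_0)|\xi|^2$ and a form independent of $\Lambda$. Proposition \ref{prop:monotone}(a) applies for large $\Lambda$.

(ii) Choose a ball on which $\theta_1$ is smooth and $\nabla\theta_1\ne0$, and put $\Gamma=|\nabla\theta_1|^2$. Suppose that $\nabla\Gamma$ is not parallel to $\nabla\theta_1$ at some point. Then (N) holds there, with $\zeta$ the component of $\nabla\Gamma$ orthogonal to $\nabla\theta_1$, and Lemma \ref{lem:N} applies.

Otherwise, $\nabla\Gamma$ is parallel to $\nabla\theta_1$ throughout the ball. Near its center $x_0$, the flow-box theorem gives smooth functions $y_1,\dots,y_{d-1}$ with independent gradients such that $y_a(x_0)=0$ and $\nabla y_a\cdot\nabla\theta_1=0$. Take $\rho=1$, and define $V$ by $V\theta_1=0$ and $Vy_a=-y_a$. Then $V\Gamma=0$. By \eqref{eq:lie}, on a whole neighborhood of $x_0$,
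\begin{gather*}
\cB(\nabla\theta_1,\nabla\theta_1)=\cB(\nabla\theta_1,\nabla y_a)=0,\\
\cB(\nabla y_a,\nabla y_b)=\nabla y_a\cdot\nabla y_b+\tfrac12V(\nabla y_a\cdot\nabla y_b).
\end{gather*}
The last matrix is positive definite near $x_0$, because $V(x_0)=0$. Hence $\cB(\xi)\ge c|\xi'|^2$ there, where $\xi'$ is the component of $\xi$ orthogonal to $\nabla\theta_1$. Proposition \ref{prop:monotone}(b) applies with $Z$ a small multiple of $\nabla y_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Let $\mathcal O$ be the set of tuples that satisfy (N) at some point. It is open for the $C^2$ norm, since after a small perturbation one can project $\zeta$ on the new orthogonal complement. Lemma \ref{lem:N} gives (i).

For (ii) and (iii), let $x_0$ be the center of the prescribed ball, and put $X=x-x_0$. Let $\chi$ be a smooth function that equals one near $0$, with $\chi(X)$ compactly supported in the ball. Adding small linear functions multiplied by $\chi(X)$, we may assume that the vectors $n_i=\nabla\theta_i(x_0)$ are independent. Write $\Gamma=(\nabla\theta_i\cdot\nabla\theta_j)_{i,j}$.

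(ii) Choose a unit vector $\zeta$ orthogonal to all $n_i$. For $0<\varepsilon\le1$, add to $\theta_i$ the function
\[
\lambda\,\chi(X/\varepsilon)\,(\zeta\cdot X)(n_i\cdot X).
\]
The gradients at $x_0$ are unchanged, and $\partial_\zeta\Gamma(x_0)$ increases by $2\lambda\Gamma(x_0)$. Fix $\lambda$ so large that the resulting matrix is positive definite. The $C^1$ norm of the perturbation is $O(\lambda\varepsilon)$, which is small when $\varepsilon$ is small.

(iii) Put $N=s(s+1)/2$, so that $N\le d-s$. Choose orthonormal vectors $e_1,\dots,e_N$ orthogonal to all $n_i$, and a basis $F_1,\dots,F_N$ of the symmetric $s\times s$ matrices. Let $(n_l^*)$ be the basis of $\operatorname{span}(n_i)$ dual to $(n_i)$. Add to $\theta_i$ the function
\[
\frac\lambda2\,\chi(X)\sum_{a,l}(F_a)_{il}\,(e_a\cdot X)(n_l^*\cdot X).
\]
The gradients at $x_0$ are unchanged, and $\partial_{e_a}\Gamma(x_0)$ becomes $\partial_{e_a}\Gamma(x_0)+\lambda F_a$. The determinant of these $N$ matrices in the basis $(F_a)$ is a monic polynomial in $\lambda$. For all small $\lambda\ne0$, they therefore span the symmetric matrices. Some combination $\zeta$ of the $e_a$ then gives $\partial_\zeta\Gamma(x_0)=I$ for the perturbed tuple, so (N) holds. As $\lambda\to0$, the perturbation tends to zero in every $C^k$ norm.
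\end{proof}

\section{Conclusion}

For the hyperbolic Neural PDE \eqref{eq:intro}, three scalar controls give the same infimal training loss as an arbitrary bounded potential, in every dimension. Among smooth families containing the constant, this number is optimal for $d\ge2$, and stable universality requires exactly $d+1$ controls. Some regularity is needed for the lower bounds, since one generic continuous potential is already universal.

We have not settled whether two smooth potentials whose span does not contain the constant can be universal when $d\ge2$. Without the requirement $\theta_0=1$, the least size of a smooth universal family is thus two or three. Our lower bounds concern short times and suitably chosen data, and they do not exclude approximate controllability from one particular polynomial state with fewer controls. Finally, the constructions give no estimate on the amplitude of the controls or on the number of switching times. It remains to determine how much depth a network must add when it uses three parameters per layer in place of $2d+1$.

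\end{document}
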